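# Long-Time Training Dynamics of Residual Networks and the Failure of the Neural ODE Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a residual network that starts as the discretization of a neural ODE is still one after it has been trained to convergence. This is known to hold at every fixed training time, and at convergence under a Polyak–Łojasiewicz inequality. We show that it is false in general. For two-layer residual blocks of any width, we construct a finite dataset on which gradient flow converges with bounded weights. From almost every small smooth initialization, consecutive layers of the limit nevertheless differ by a constant on average, however deep the network is. The result covers standard blocks with weight decay and symmetric blocks without regularization, for activation functions that are odd cubic polynomials near the origin.

## 1 Introduction

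A common way to understand a very deep network is to treat depth as a continuous variable. For residual networks this leads to *neural ODEs* (Chen et al., 2018). If the weights vary regularly from layer to layer, the forward pass is an Euler scheme for a differential equation. Such regularity is easy to build into the initialization, but the network that is eventually used is the trained one.

We are therefore concerned with a question raised by Sander et al. (2022): does training keep a residual network close to a neural ODE? Marion et al. (2024) showed that it does for every fixed training time, with bounds that deteriorate as the time grows. To reach infinite time they assume a Polyak–Łojasiewicz (PL) inequality, which they verify when the width is at least proportional to the number of samples. This leaves open what happens at convergence without such an inequality. In particular, one may hope that it suffices for the weights to stay bounded and converge.

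In this paper we show that it does not. We consider two-layer blocks of width $m$ in dimension $d\ge4$, where $m<(d-1)(d+2)/2$, with an activation that is cubic near the origin. We construct one dataset, independent of the depth $L$, for which the following holds from almost every small smooth initialization (Theorem 3.1).

1. At every fixed training time, consecutive layers differ by $O(1/L)$. The weights stay bounded uniformly in depth and time, and they converge.
2. In the limit of training, consecutive layers differ by $\Omega(1)$ on average, which is the largest possible order. No subsequence of the trained networks discretizes a neural ODE, even one whose weights are merely measurable in depth.

Hence the limits of large depth and long training do not commute.

The reason is a rotational symmetry. Our dataset favours an equivariant vector field. A single layer has too few neurons to represent it, but consecutive layers can represent it on average. We prove that a stationary point is a strict saddle unless this averaging takes place over $O(1)$ layers.

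### 1.1 Related work

The closest results are the two positive ones above. Sander et al. (2022) treat linear residual networks with small initial loss. They also point out that arbitrarily chosen residual functions need not have a continuum limit. Marion et al. (2024) treat non-linear networks, including general smooth blocks and smooth initial profiles. Deep limits have also been obtained by enforcing regularity, through a penalty on differences between layers (Thorpe & van Gennip, 2023) or through weight sharing (Avelin & Nyström, 2019).

Networks with independently initialized layers are irregular from the start, and have different limits (Cohen et al., 2021; Marion et al., 2022; Chizat, 2025; Zhang & Hayou, 2026). Chizat (2025) shows that depth then acts as additional width. In our setting the irregularity is absent initially and is created by a deterministic flow.

It is classical that minimizing sequences of non-convex control problems can oscillate (Young, 1969). Whether a dissipative dynamics finds these oscillations is a separate question. In models of viscoelasticity the answer depends on the model (Ball et al., 1991; Friesecke & McLeod, 1996).

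Our proof uses several known ideas. Nordenfors et al. (2023) show that the gradient of a symmetrized risk at equivariant layers is itself equivariant, in the spirit of Palais (1979). Lemma 3.6 is the version of this fact that we need. Expanding in the primitive of a control goes back to Goh (1966). Summing second variations over a symmetric family of deformations is familiar from Lawson & Simons (1973). The instability of duplicated neurons was studied by Fukumizu & Amari (2000).

## 2 Mathematical framework

We consider residual networks on $\mathbb R^d$ of the form

$$h_0=x,\qquad h_{k+1}=h_k+\tfrac1L f(h_k,\theta_k),\qquad k=0,\dots,L-1. \tag{1}$$

Given data $(x_i,y_i)_{i=1}^n$, they are trained by the gradient flow $\dot\theta=-L\nabla R_L(\theta)$ of the risk

$$R_L(\theta)=\frac1{2n}\sum_i|h_L(x_i)-y_i|^2+\frac{\lambda}{2L}\sum_k|\theta_k|^2. \tag{2}$$

As in Marion et al. (2024), the factor $L$ gives every layer a speed of order one.

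### 2.1 Two architectures and their deep limits

Our blocks are two-layer perceptrons, $f(h,\theta_k)=\sum_{j=1}^m v_{kj}\,\sigma(w_{kj}\cdot h)$. We call the parameters $\theta_{kj}$ of one summand a *neuron*.

**Architecture 1: Standard blocks with weight decay.** Here $\theta_{kj}=(v_{kj},w_{kj})$ and $\lambda>0$. We set $\kappa=1$.

**Architecture 2: Symmetric blocks without weight decay.** Here $\theta_{kj}=w_{kj}=v_{kj}$, as in Ruthotto & Haber (2020), and $\lambda=0$. We set $\kappa=0$.

**Definition 2.1.** Let $\mathbb B\subset\mathbb R^d$ be a closed ball. A sequence of networks with $L\to\infty$ *discretizes a neural ODE* on $\mathbb B$ if the maps $s\mapsto f(\cdot,\theta_{\lfloor sL\rfloor})$ converge in $L^1([0,1];C(\mathbb B))$. The *roughness* of a network is

$$\operatorname{rough}(\theta)=\frac1L\sum_{k=0}^{L-2}\|f(\cdot,\theta_{k+1})-f(\cdot,\theta_k)\|_{C(\mathbb B)}^2 .$$

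This convergence is weaker than convergence of the weights to a Lipschitz profile, so excluding it is a stronger statement. Neither notion is affected by relabelling neurons. The roughness is $O(L^{-2})$ for a Lipschitz profile, and $O(1)$ for arbitrary bounded weights.

### 2.2 Vector fields and equivariance

Let $D=d-1\ge3$, and write points of $\mathbb R^d$ as $(\tau,z)\in\mathbb R\times\mathbb R^D$. The group $G=\mathrm O(D)$ acts on $z$, and on vector fields by $(gX)(h)=gX(g^{-1}h)$. Let $\Pi$ denote the Haar average of this action. It is the projection onto the equivariant fields.

We write $\mathcal P_k$ for the odd polynomial vector fields of degree at most $k$, equipped with a fixed invariant Euclidean norm. The Lie bracket is $[X,Y]=\mathrm DY\,X-\mathrm DX\,Y$. It commutes with the action of $G$, and $[\mathcal P_k,\mathcal P_l]\subseteq\mathcal P_{k+l-1}$.

Let $\Omega$ range over the infinitesimal rotations of the coordinate planes of $\mathbb R^D$. In any representation of $G$, put $\Delta=\sum_\Omega\Omega^2$. A field annihilated by all $\Omega$ is $\mathrm{SO}(D)$-equivariant. Since $D\ge3$, it has the form $(X_1(\tau,|z|),X_2(\tau,|z|)z)$, and is thus $G$-equivariant. Consequently, *$\Delta$ is negative definite on $\ker\Pi$ for every invariant inner product.*

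Let $\mathcal H_j$ be the spherical harmonics of degree $j$ on $S^{D-1}$, which carries its uniform probability measure. These representations are absolutely irreducible and pairwise inequivalent, and $\Delta=-j(j+D-2)$ on $\mathcal H_j$. Put $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_4$. Let $Z_\omega\in\mathcal H$ be the reproducing kernel, so that $\langle Y,Z_\omega\rangle=Y(\omega)$ for $Y\in\mathcal H$.

**Lemma 2.2.** Let $H$ be an invariant linear functional on $\mathcal P_5$, and let $\Lambda:\mathcal H\to\mathcal P_3$ be linear and equivariant. Then $H([\Lambda Y,\Lambda Y'])=0$ for all $Y,Y'\in\mathcal H$.

*Proof.* This bilinear form is invariant and antisymmetric. By Schur's lemma, every invariant bilinear form on $\mathcal H$ is a combination of the inner products of the $\mathcal H_j$, and is therefore symmetric. ∎

The next lemma is the bound of Delsarte et al. (1977) for spherical 4-designs.

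**Lemma 2.3.** If $m<D(D+3)/2$, then $|Z_{\omega_1}+\dots+Z_{\omega_m}|$ is bounded away from zero over all $\omega_1,\dots,\omega_m\in S^{D-1}$.

*Proof.* By compactness it suffices to show that the sum never vanishes. If it did, averaging over the $\omega_j$ would integrate all polynomials of degree at most four exactly. The polynomials of degree at most two on the sphere form a space of dimension $D(D+3)/2$, so a non-zero one vanishes at all $\omega_j$. Its square gives a contradiction. ∎

## 3 The dynamics of gradient flow at large depth

We make two assumptions.

**Assumption 1.** We have $d\ge4$ and $1\le m<(d-1)(d+2)/2$.

**Assumption 2.** The activation $\sigma$ is $C^2$, and $\sigma(r)=\sigma_1r+\sigma_3r^3$ near $r=0$, where $\sigma_1\sigma_3\ne0$.

The first assumption admits every width once $d$ is somewhat larger than $\sqrt{2m}$. For example, it admits $m=4d$ for $d\ge8$. The second concerns an arbitrarily small interval. It holds for smooth, bounded, Lipschitz activations that are arbitrarily close to $\tanh$ in $C^4$, although not for $\tanh$ itself.

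**Theorem 3.1.** Under Assumptions 1 and 2, consider either architecture. There are a finite dataset, a value $\lambda>0$ in the case of Architecture 1, a ball $\mathbb B$, and constants $r_0,\delta_0,K>0$ such that the following holds for every $L$ and every initialization whose neurons have norm at most $r_0$.

1. For all $t\ge0$, the neurons have norm at most $K$ and the hidden states of the data lie in $\mathbb B$. The flow converges to a limit $\theta(\infty)$.
2. If $\theta_k(0)=\vartheta(k/L)$ for an $\ell$-Lipschitz profile $\vartheta$, then $|\theta_{k+1}(t)-\theta_k(t)|\le(\ell+1)e^{Kt}/L$.
3. For each $L$, exclude a Lebesgue null set of initializations. The remaining limits satisfy
$$\operatorname{rough}(\theta(\infty))\ge\delta_0\qquad\text{whenever }L\ge K,$$
and no sequence of them with $L\to\infty$ discretizes a neural ODE on $\mathbb B$.

**Remark 3.2.** Parts 2 and 3 apply to the same initializations. Take any small smooth profile, for instance a constant one. To each coordinate, add an arbitrarily small multiple of an independent Gaussian process with covariance $e^{-(s-s')^2}$. The resulting profile $\vartheta$ is smooth, and $(\vartheta(k/L))_k$ has a density for every $L$. Almost surely on the event that its neurons have norm at most $r_0$, we get

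$$\lim_{t\to\infty}\lim_{L\to\infty}\operatorname{rough}(\theta(t))=0,\qquad \liminf_{L\to\infty}\lim_{t\to\infty}\operatorname{rough}(\theta(t))\ge\delta_0 .$$

We call a point *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. We first construct the data and show that the flow almost always converges to such a point. We then show that all such points within its reach are rough.

### 3.1 The construction

It is convenient to rescale. For parameters $T,\Gamma>0$, replace the step $1/L$ in (1) by $T/L$, and consider

$$F(\theta)=\frac{\Gamma}{2n}\sum_i|h_L(x_i)-y_i|^2+\frac{\kappa T}{2L}\sum_k|\theta_k|^2,\qquad \dot\theta=-\frac LT\nabla F(\theta). \tag{3}$$

Multiplying the neurons by $\sqrt T$ and dividing the data by $\sqrt T$ turns this into (1) and (2), with $\lambda=\kappa/(\Gamma T)$ and $F=\Gamma TR_L$. The flows agree up to a linear change of time that does not depend on $L$. It therefore suffices to prove the theorem for (3).

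**A potential for one neuron.** To a neuron $\theta$ we associate the field

$$X_\theta(h)=\sigma_1v\,(w\cdot h)+\sigma_3v\,(w\cdot h)^3\in\mathcal P_3 .$$

It satisfies $X_{g\theta}=gX_\theta$ and $X_{-\theta}=X_\theta$. For a linear functional $P$ on $\mathcal P_3$, let

$$U_P(\theta)=P(X_\theta)+\tfrac\kappa2|\theta|^2 .$$

Write $v=(v^\parallel,v^\perp)\in\mathbb R\times\mathbb R^D$, and similarly for $w$ and $\theta$. Let $\gamma(q)=(11-3q)/4$ for Architecture 1, and $\gamma(q)=2-q$ for Architecture 2. The coefficients of $X_{(v,w)}$ are non-zero multiples of the monomials of degree one in $v$ and degree one or three in $w$. Hence, for $\eta\in(0,1)$, there is a unique functional $P_*$ with

$$P_*(X_{(v,w)})=-\gamma\big(|w^\parallel|^2\big)\,v^\parallel w^\parallel-\gamma\big(|w^\perp|^2/\eta^2\big)\,v^\perp\!\cdot w^\perp\qquad\text{for all }v,w .$$

By uniqueness, $P_*$ is invariant. The potential $U=U_{P_*}$ splits as $\Psi(\theta^\parallel)+\eta^2\Psi(\theta^\perp/\eta)$. With $q=|w|^2$, we have

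$$\Psi=\tfrac12|v-\gamma(q)w|^2+\tfrac12q\big(1-\gamma(q)^2\big)\qquad\text{or}\qquad\Psi=q^2-2q$$

for the two architectures, respectively. In the first case,

$$\tfrac{\mathrm d}{\mathrm dq}\,q\big(1-\gamma(q)^2\big)=\tfrac3{16}(q-1)(35-9q).$$

In both cases $\Psi>1$ when $q=11/3$. The set $\{q\le11/3,\ \Psi\le1\}$ is thus a compact neighbourhood of $0$, and $\Psi=1$ on its boundary. The critical points in this set are the origin, where the Hessian has a negative eigenvalue, and the minima with $q=1$.

Let $\mathcal S$ be the set of neurons for which both $\theta^\parallel$ and $\theta^\perp/\eta$ lie in this set. The second-order stationary points of $U$ in $\mathcal S$ are exactly the neurons $\pm\theta_\omega$, where $\theta_\omega$ has

$$w=(1,\eta\omega),\qquad v=(1+\kappa)w,\qquad \omega\in S^{D-1}.$$

The Hessian of $U$ is positive definite on the normal spaces of the sphere $\{\theta_\omega\}$. Since $X_{\theta_\omega}$ is a polynomial of degree four in $\omega$, we have

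$$X_{\theta_\omega}=X_*+\Lambda_*Z_\omega,\qquad X_*=\int X_{\theta_\omega}\,\mathrm d\omega,\qquad \Lambda_*Y=\int Y(\omega)X_{\theta_\omega}\,\mathrm d\omega. \tag{4}$$

Here $X_*$ is an equivariant field, and $\Lambda_*:\mathcal H\to\mathcal P_3\cap\ker\Pi$ is an equivariant map.

**An interaction between layers.** The order of the layers influences the risk through Lie brackets. The following lemma provides a functional on double brackets that penalizes slow averaging. It is proved in Appendix A.

**Lemma 3.3.** There are $\eta\in(0,1)$, constants $c_1,C_1>0$, and an invariant functional $\varphi$ on $\mathcal P_7$ vanishing on $\mathcal P_5$, with the following properties. The map $\Lambda_*$ is injective. Moreover, let $a:[0,1]\to\mathcal H$ be measurable, with each $a(s)$ a sum of $m$ kernels $Z_\omega$, and let $A(s)=\int_0^sa$. Then

$$\int_0^1\varphi\big([\Lambda_*A,[mX_*+\Lambda_*a,\ \Lambda_*\Delta A]]\big)\,\mathrm ds\ \ge\ c_1\|A\|_{L^2}^2-C_1|A(1)|^2 .$$

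We fix this $\eta$ and $\varphi$. We also fix a ball $\mathbb B$ around $0$ so small that, for $\theta\in\mathcal S$ and $h\in\mathbb B$, the number $w\cdot h$ lies in the interior of the interval of Assumption 2. We extend $P_*$ by zero on homogeneous fields of degrees five and seven.

**The data.** By Seymour & Zaslavsky (1984), there is a finite set $\mathcal D\subset S^{D-1}$ such that averaging over $\mathcal D$ integrates all polynomials of degree at most ten exactly.

**Lemma 3.4.** For every $M>0$ there are pairs $(x_i,\pi_i)_{i=1}^n$ with $x_i\in\frac12\mathbb B$, forming finitely many families $\{((\tau,r\omega),(\beta,\beta'\omega)):\omega\in\mathcal D\}$, such that:

1. the functional $H^0(X)=\frac1n\sum_i\pi_i\cdot X(x_i)$ equals $P_*+M\varphi$ on $\mathcal P_7$;
2. the form $\langle X,Y\rangle_n=\frac1n\sum_iX(x_i)\cdot Y(x_i)$ is an invariant inner product on $\mathcal P_5$.

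*Proof.* In both expressions, averages over $\mathcal D$ equal averages over the sphere. Each family therefore gives an invariant functional, which depends linearly on $(\beta,\beta')$. An equivariant field annihilated by all these functionals vanishes on $\frac12\mathbb B$, and is hence zero. So they span the invariant functionals on $\mathcal P_7$, which gives part 1.

For part 2, add families with $\beta=\beta'=0$ until no non-zero element of $\mathcal P_5$ vanishes on all the spheres. Then rescale the $\pi_i$ to restore part 1. ∎

Since $\Delta$ is negative definite on $\ker\Pi$, we can choose $\Gamma$ so large that

$$\Gamma\langle X,\Delta X\rangle_n+\frac1n\sum_i\pi_i\cdot\mathrm D(\Delta X)(x_i)\,X(x_i)\le-|X|^2\qquad\text{for }X\in\mathcal P_5\cap\ker\Pi. \tag{5}$$

The labels are $y_i=x_i-\pi_i/\Gamma$.

It remains to choose first $M$ and then $T$, and we distinguish two kinds of constants accordingly. *Constants $C,c_1,c_2$ depend only on $d,m,\sigma$ and the architecture. Constants hidden in $O(\cdot)$ may also depend on $M$, the data and $\Gamma$, but not on $T$ or $L$.* We always take $T$ small in terms of all of these.

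### 3.2 Convergence

Suppose that all neurons lie in $\mathcal S$, and put $b_k=\sum_jX_{\theta_{kj}}$. The hidden states satisfy $h_{i,k}=x_i+O(T)$. They therefore stay in $\mathbb B$, where $f(\cdot,\theta_k)=b_k$. Backpropagation reads

$$p_{i,L}=\Gamma(h_{i,L}-y_i),\qquad p_{i,k}=\big(\mathrm{id}+\tfrac TL\mathrm Db_k(h_{i,k})\big)^{\!\top}p_{i,k+1},$$

so that $p_{i,k}=\pi_i+O(T)$. Define $P_k(X)=\frac1n\sum_ip_{i,k+1}\cdot X(h_{i,k})$ on $\mathcal P_3$. Then $P_k=P_*+O(T)$ and $P_{k+1}-P_k=O(T/L)$. The chain rule gives

$$\tfrac LT\nabla_{\theta_{kj}}F=\nabla U_{P_k}(\theta_{kj}),\qquad \tfrac LT\nabla^2_{\theta_{kj}}F=\nabla^2U_{P_k}(\theta_{kj})+O(T/L). \tag{6}$$

**Lemma 3.5.** For small $T$, the set $\mathcal S^{Lm}$ is forward invariant, and parts 1 and 2 of Theorem 3.1 hold. For almost every initialization in this set, the limit is second-order stationary. The neurons of every second-order stationary point in this set are within $o(1)$ of $\{\pm\theta_\omega\}$ as $T\to0$, uniformly in $L$.

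*Proof.* By (6), every neuron moves with velocity $-\nabla U+O(T)$. On the boundary of $\{q\le11/3,\ \Psi\le1\}$, the gradient of $\Psi$ is bounded away from zero. The flow thus points strictly into both factors of $\mathcal S$, which gives invariance.

Near $\mathcal S^{Lm}$, the function $F$ is a polynomial. Bounded trajectories of analytic gradient flows converge (Łojasiewicz, 1984), so part 1 follows. Equation (6) also gives

$$|\dot\theta_{k+1}-\dot\theta_k|=O\big(|\theta_{k+1}-\theta_k|+1/L\big).$$

Part 2 follows by Grönwall's inequality, as in Marion et al. (2024).

Next, consider a $C^1$ self-map of a manifold whose derivative is everywhere invertible. Only a null set of points converge to a fixed point at which the derivative has an eigenvalue of modulus larger than one (Lee et al., 2019). Applying this to the time-one map on the interior of $\mathcal S^{Lm}$ proves the second claim.

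Finally, at a second-order stationary point, (6) gives $\nabla U(\theta_{kj})=O(T)$ and $\nabla^2U(\theta_{kj})\succeq-O(T)$. The last claim follows by compactness of $\mathcal S$. ∎

### 3.3 Stationary points

We compare the network with a differential equation. A *control* is a measurable map $c:[0,1]\to\mathcal P_5$ with $|c|\le C$. It defines states and adjoint states by

$$h_i'=Tc(h_i),\quad h_i(0)=x_i,\qquad p_i'=-T\,\mathrm Dc(h_i)^{\top}p_i,\quad p_i(1)=\Gamma(h_i(1)-y_i),$$

where primes denote derivatives in $s$. Put

$$\mathcal L(c)=\frac\Gamma{2n}\sum_i|h_i(1)-y_i|^2,\qquad H_s(X)=\frac1n\sum_ip_i(s)\cdot X(h_i(s)).$$

Then $H_s=H^0+O(T)$ on fields of bounded degree. Direct differentiation gives

$$H_s'(X)=TH_s([c(s),X]),\qquad \mathrm d\mathcal L(c)[\dot c]=T\int_0^1H_s(\dot c(s))\,\mathrm ds. \tag{7}$$

**Lemma 3.6.** If every $c(s)$ is equivariant, then $H_s$ is invariant on $\mathcal P_9$.

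*Proof.* By equivariance, the states and adjoint states of each family keep the form $(\tau(s),r(s)\omega)$ and $(\beta(s),\beta'(s)\omega)$. For $X\in\mathcal P_9$, the summand in $H_s(X)$ has degree at most ten in $\omega$. Its average over $\mathcal D$ is thus its average over the sphere. ∎

We need two further estimates, whose proofs are given in Appendix B.

**Lemma 3.7.** Let $c,\bar c$ be controls. Put $\zeta(s)=\int_0^s(c-\bar c)$, and let

$$N=\|\zeta\|_{L^2},\qquad e=|\zeta(1)|,\qquad \mu(s)=|\zeta(s)|+N .$$

With bars marking the quantities that belong to $\bar c$, we have for $X\in\mathcal P_9$

$$h_i(s)-\bar h_i(s)=T\zeta(s)(x_i)+O(T^2\mu(s)),$$

$$H_s(X)-\bar H_s(X)=TH^0([\zeta(s),X])+O\big(Te+T^2\mu(s)\big)|X| .$$

To a network in $\mathcal S^{Lm}$ we associate the control given by backward error analysis (Hairer et al., 2006):

$$c(s)=b_k-\tfrac T{2L}\mathrm Db_k\,b_k,\qquad s\in J_k=[k/L,(k+1)/L). \tag{8}$$

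**Lemma 3.8.** For the control (8), we have $P_k=H_s+O(T/L)$ on $\mathcal P_3$ whenever $s\in J_k$. Suppose moreover that the $b_k$ depend smoothly on a scalar $\alpha$, with first and second derivatives bounded by $C$. Then the second $\alpha$-derivatives of $\mathcal L(c)$ and of the data term of $F$ differ by $O(L^{-2})$.

Now fix a second-order stationary point in $\mathcal S^{Lm}$, with control $c$. Let $\bar c=\Pi c$ and $u=c-\bar c$, so that $u$ is the non-equivariant part of the layers. We use the notation of Lemma 3.7, and put $\varepsilon=e+1/L$. The central quantity is

$$I=\int_0^1H_s(\Delta c(s))\,\mathrm ds .$$

By (7), $TI$ is the rate at which the loss changes when every layer is diffused over its orbit under $G$. We bound it first from above and then from below.

**Proposition 3.9.** One can choose $M$ such that, for all small $T$,

$$I\le-T^2(N^2+e^2)+O(L^{-2}).$$

Moreover, $|u(s)|\ge1/C$ for all $s$.

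*Proof.* **Step 1: The position of the neurons.** Let $\bar P_s$ be the restriction of $\bar H_s$ to $\mathcal P_3$. It is invariant by Lemma 3.6, and equals $P_*+O(T)$. On $\mathcal P_5$, the functional $H^0$ does not depend on $M$. The parts of $c$ and $\zeta$ of degree five are $O(T/L)$. Hence (7) and Lemmas 3.7 and 3.8 give

$$|\bar P_s'|\le CT,\qquad |P_k-\bar P_s|\le CT\mu(s)+O(T\varepsilon)\quad\text{for }s\in J_k. \tag{9}$$

Fix $\omega_0\in S^{D-1}$. On the subspace of neurons fixed by its stabilizer, $\theta_{\omega_0}$ is a non-degenerate minimum of $U$. The implicit function theorem continues it to a critical point of the restriction of $U_{\bar P_s}$, depending smoothly on $\bar P_s$. By invariance, the full gradient at this point lies in the same subspace, so it vanishes.

The orbit $\{\theta_\omega(s)\}$ of this point is thus a sphere of critical points. The Hessian remains uniformly positive on its normal spaces. Near the sphere, the distance to it is therefore at most $C|\nabla U_{\bar P_s}|$.

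We have $\nabla U_{P_k}(\theta_{kj})=0$. By Lemma 3.5 and (9), one of $\pm\theta_{kj}$ is therefore within $CT\mu+O(T\varepsilon)$ of its nearest point $\theta_{\omega_j(s)}(s)$ on the sphere. Define $\Lambda_s$ as in (4), with $\theta_\omega(s)$ in place of $\theta_\omega$, and let $a(s)=\sum_jZ_{\omega_j(s)}$. We obtain

$$u=\Lambda_sa+r,\qquad |r|\le CT\mu+O(T\varepsilon),\qquad |\Lambda_s'|\le CT. \tag{10}$$

Furthermore, $\Lambda_s=\Lambda_*+O(T)$ and $c=mX_*+\Lambda_*a+O(T)$. Since $\Lambda_*$ is injective, Lemma 2.3 gives $|u|\ge1/C$.

Let $A(s)=\int_0^sa$ and $\rho=\zeta-\Lambda_sA$. Then $\rho(0)=0$ and $\rho'=r-\Lambda_s'A$, while $|A|\le C(|\zeta|+|\rho|)$. Grönwall's inequality yields

$$|\rho|\le CTN+O(T\varepsilon),\qquad |\rho'|\le CT\mu+O(T\varepsilon),\qquad |A|\le C\mu+O(T\varepsilon). \tag{11}$$

**Step 2: An expansion of $I$.** We have $\Delta c=(\Delta\zeta)'$. Integrating by parts with (7) gives

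$$I=H_1(\Delta\zeta(1))-T\int_0^1H_s([c,\Delta\zeta])\,\mathrm ds .$$

Since $\Pi[\bar c,\Delta\zeta]=[\bar c,\Pi\Delta\zeta]=0$, Lemma 3.6 gives $\bar H_s([\bar c,\Delta\zeta])=0$. By Lemma 3.7,

$$I=H_1(\Delta\zeta(1))-TI_1-T^2I_2+O(T^2eN+T^3N^2), \tag{12}$$

where

$$I_1=\int_0^1\bar H_s([u,\Delta\zeta])\,\mathrm ds,\qquad I_2=\int_0^1H^0([\zeta,[c,\Delta\zeta]])\,\mathrm ds .$$

**Step 3: The term $I_1$.** This term appears to be linear in $\zeta$, but its leading part cancels. Indeed, $\bar H_s([\Lambda_sa,\Lambda_s\Delta A])=0$ by Lemma 2.2. Its integrand therefore equals $\bar H_s([r,\Lambda_s\Delta A])+\bar H_s([\zeta',\Delta\rho])$. Integrating the second summand by parts gives

$$I_1=\bar H_1([\zeta(1),\Delta\rho(1)])+\int_0^1\Big(\bar H_s([r,\Lambda_s\Delta A])-\bar H_s([\zeta,\Delta\rho'])-\bar H_s'([\zeta,\Delta\rho])\Big)\mathrm ds. \tag{13}$$

For $X,Y\in\mathcal P_3$ we have $|\bar H_s([X,Y])|\le C|X||Y|$. The parts of $r,\zeta,\rho'$ of degree five are $O(T\varepsilon)$, and $\bar H_s'=O(T)$. Using (10), (11) and $\int\mu^2\le4N^2$, we get

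$$|I_1|\le CTN^2+O\big(T\varepsilon(N+\varepsilon)\big).$$

**Step 4: The term $I_2$.** Replace $\zeta$ by $\Lambda_*A$, and $c$ by $mX_*+\Lambda_*a$. By Step 1, this changes $I_2$ by $O(T(N+\varepsilon)^2)$. The double bracket then lies in $\mathcal P_7$, where $H^0=P_*+M\varphi$.

The contribution of $P_*$ is at most $C\|A\|_{L^2}^2\le CN^2+O(\varepsilon^2)$ in absolute value. From (11) we also get $\|A\|_{L^2}^2\ge N^2/C-O(\varepsilon^2)$ and $|A(1)|=O(\varepsilon+TN)$. Lemma 3.3 now gives

$$I_2\ge(c_2M-C)N^2-O(\varepsilon^2+TN^2).$$

**Step 5: The boundary term.** Let $Y=\Delta\zeta(1)$, so that $\bar H_1(Y)=0$. We expand

$$H_1(Y)=\frac\Gamma n\sum_i(h_i(1)-y_i)\cdot Y(h_i(1))$$

around $\bar h_i(1)=x_i+O(T)$, using Lemma 3.7. The leading term is $T$ times the left-hand side of (5) at $X=\zeta(1)$. Hence

$$H_1(\Delta\zeta(1))\le-Te^2+O\big(T^2e(e+N)\big).$$

Inserting Steps 3–5 into (12), we arrive at

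$$I\le-Te^2-(c_2M-C)T^2N^2+O\big(T^2\varepsilon(N+\varepsilon)+T^3N^2\big).$$

The constants $c_2$ and $C$ do not depend on $M$, so we may choose $M$ with $c_2M-C\ge2$. For small $T$, Young's inequality bounds the error by $T^2N^2+O(T^2e^2)+O(L^{-2})$. The claim follows. ∎

### 3.4 Stability

We now fix $M$ and $T$, and allow all further constants to depend on them.

To bound $I$ from below, we rotate every layer by the same small angle. The direction of rotation is chosen separately for each layer, so that the first-order effects cancel. For this we use a theorem of Bárány & Grinberg (1981): given a finite sequence of vectors of norm at most one in a $p$-dimensional normed space, there are signs for which all signed partial sums have norm at most $2p$.

**Proposition 3.10.** We have $I\ge-O\big((N+\varepsilon)/L\big)$.

*Proof.* Apply the theorem to the vectors $\int_{J_k}(u,a)\,\mathrm ds$, which have norm $O(1/L)$. We obtain signs $\chi_k$, viewed as a step function $\chi$, such that

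$$\tilde\zeta(s)=\int_0^s\chi u=O(1/L),\qquad \tilde A(s)=\int_0^s\chi a=O(1/L).$$

Fix a generator $\Omega$, and rotate all neurons of layer $k$ by $\exp(\alpha\chi_k\Omega)$. This preserves $\mathcal S$ and the weight decay term. Since (8) commutes with $G$, the control becomes $c^\alpha=\exp(\alpha\chi\Omega)c$. Its first two derivatives at $\alpha=0$ are $\Omega\tilde\zeta'$ and $\Omega^2c$.

Let $\dot H_s$ denote the $\alpha$-derivative of $H_s$ at zero. Second-order stationarity, Lemma 3.8 and (7) give

$$-O(L^{-2})\le\frac1T\frac{\mathrm d^2}{\mathrm d\alpha^2}\mathcal L(c^\alpha)\Big|_{\alpha=0}=\int_0^1H_s(\Omega^2c)\,\mathrm ds+\int_0^1\dot H_s(\Omega\tilde\zeta')\,\mathrm ds. \tag{14}$$

The first integrals sum over $\Omega$ to $I$. It thus remains to bound the second one.

The primitive of $c^\alpha-c$ is $O(|\alpha|/L+\alpha^2)$. Lemma 3.7 therefore shows that $\dot H_s=O(1/L)$ on $\mathcal P_9$. Differentiating (7) in $\alpha$ gives

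$$\dot H_s'(X)=T\dot H_s([c,X])+TH_s([\Omega\tilde\zeta',X]).$$

After integrating by parts, we get

$$\int_0^1\dot H_s(\Omega\tilde\zeta')\,\mathrm ds=O(L^{-2})-T\int_0^1H_s([\Omega\tilde\zeta',\Omega\tilde\zeta])\,\mathrm ds .$$

By Lemma 3.7, replacing $H_s$ by $\bar H_s$ in the last integral costs $O((N+e)/L)$.

We now repeat the cancellation in (13). Put $\tilde\rho=\tilde\zeta-\Lambda_s\tilde A$. Then $\tilde\rho=O(1/L)$ and $\tilde\rho'=\chi r-\Lambda_s'\tilde A=O(\mu+\varepsilon)$. By Lemma 2.2,

$$\bar H_s([\Omega\tilde\zeta',\Omega\tilde\zeta])=\bar H_s([\chi\Omega r,\Lambda_s\Omega\tilde A])+\bar H_s([\Omega\tilde\zeta',\Omega\tilde\rho]).$$

The first summand integrates to $O((N+\varepsilon)/L)$ by (10). So does the second, once an integration by parts has moved the derivative off $\tilde\zeta$. Summing (14) over $\Omega$ proves the claim. ∎

**Proof of Theorem 3.1.** By Lemma 3.5, it remains to prove the conclusions of part 3 for second-order stationary points in $\mathcal S^{Lm}$. Propositions 3.9 and 3.10 give $N^2+e^2=O((N+e)/L+L^{-2})$, that is,

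$$\|\zeta\|_{L^2}+|\zeta(1)|=O(1/L). \tag{15}$$

Since $\zeta$ is Lipschitz, it follows that $\sum_k|\zeta(k/L)|^2=O(1/L)$.

Let $u_k$ be the value of $u$ on $J_k$. The lower bound on $|u|$ and a summation by parts give

$$\frac1C\le\int_0^1\langle u,\zeta'\rangle\,\mathrm ds=\langle u_{L-1},\zeta(1)\rangle-\sum_{k=1}^{L-1}\langle u_k-u_{k-1},\zeta(k/L)\rangle .$$

By the Cauchy–Schwarz inequality, the right-hand side is at most

$$O(1/L)+O(1)\Big(\frac1L\sum_k|u_k-u_{k-1}|^2\Big)^{1/2}.$$

We have $|u_k-u_{k-1}|\le C|b_k-b_{k-1}|$, and all norms on $\mathcal P_3$ are equivalent. The roughness is therefore bounded below by a positive constant for large $L$.

Finally, suppose that a sequence of such networks discretizes a neural ODE on $\mathbb B$. Their residual functions lie in the finite-dimensional space $\mathcal P_3$, so the functions $u$ converge in $L^1$. By (15), the limit has vanishing primitive and is therefore zero. This contradicts $|u|\ge1/C$. ∎

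**Remark 3.11.** The hidden states do follow a differential equation. By (15) and Lemma 3.7, they are within $O(1/L)$, in mean square over depth, of the flow of the averaged field $\bar c$. However, every layer is at a constant distance from that field.

### 3.5 Other residual blocks

Two-layer blocks are the delicate case under weight decay. For comparison, we record that short arguments decide the question on every dataset for two other classes of blocks. The first argument is standard in optimal control.

**Proposition 3.12.** Fix a dataset and $\lambda,B>0$.

1. Let $f(h,\theta)=\theta\,\sigma(h)$, where $\theta\in\mathbb R^{d\times d}$ and $\sigma$ is $C^1$ with bounded derivative. Then every stationary point with $R_L\le B$ has $|\theta_k|=O(1)$ and $|\theta_{k+1}-\theta_k|=O(1/L)$.
2. Let $f$ be $C^2$ and positively homogeneous of degree $\beta>2$ in a subvector $\xi$ of $\theta$. For large $L$, every second-order stationary point whose weights and hidden states are bounded by $B$ has $f(\cdot,\theta_k)=0$ for all $k$.

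*Proof.* *Part 1:* The weight decay bounds $\frac1L\sum_k|\theta_k|$. By Grönwall's inequality, the states and the adjoint states of $R_L$ are $O(1)$. Stationarity reads

$$\theta_k=-\frac1{\lambda n}\sum_ip_{i,k+1}\,\sigma(h_{i,k})^\top .$$

Hence $\theta_k=O(1)$. The states and adjoint states then have increments $O(1/L)$, and so does $\theta_k$.

*Part 2:* Replace $\xi_k$ by $\alpha\xi_k$. The risk becomes $\Phi(\alpha^\beta)+\lambda\alpha^2|\xi_k|^2/(2L)$, where $\Phi''(1)=O(|\xi_k|^{2\beta}/L^2)$. Stationarity gives $\beta\Phi'(1)=-\lambda|\xi_k|^2/L$. The second derivative at $\alpha=1$ is thus

$$\beta^2\Phi''(1)-(\beta-2)\lambda|\xi_k|^2/L .$$

For large $L$ this is negative unless $\xi_k=0$. ∎

Part 2 applies, for instance, to a gated block with a trainable gain, $\alpha V(\sigma(W_1h)\odot W_2h)$, with $\xi=(\alpha,V,W_2)$.

## 4 Conclusion

We asked whether residual networks keep their neural ODE structure when trained to convergence. In general they do not, even when the initialization is smooth and the weights stay bounded and converge. The finite-time regularity theorem for residual networks therefore cannot be extended to infinite time without a further hypothesis, such as the PL inequality.

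### 4.1 Practical take-aways

A smooth initialization alone does not justify treating a fully trained network as an ODE, for instance by interpolating its weights to another depth. In our example, regularity is guaranteed for a time of order $\log L$ and is lost at convergence. The loss is not specific to gradient flow, since every second-order stationary point in the invariant region is rough. If regularity in depth is needed, it should be checked or enforced.

### 4.2 Future work

Our result has several limitations. The activation is exactly cubic near zero, which keeps the number of spherical harmonics finite. The dataset is constructed, and there are no trained input or output maps. The initialization is generic among smooth profiles, so exact weight tying is not covered.

The proof also does not cover independent $v$ and $w$ without weight decay. The potential of a neuron is then linear in $v$, and has no non-degenerate sphere of minima. Whether bounded trajectories can become rough in that case remains open.

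## Appendix A: Proof of Lemma 3.3

In this appendix, $c_0$, $C_0$ and the constants in $O(\cdot)$ do not depend on $\eta$. We regard $Y\in\mathcal H_j$ as a homogeneous harmonic polynomial in $z$.

**The functional.** For $X\in\mathcal P_7$, take the $\tau$-component of its homogeneous part of degree seven, and average it over $\{\tau=1,\ |z|=R\}$. Call the result $\varphi_0(X)$, and put $\varphi=\operatorname{sign}(\sigma_3)\varphi_0$. This functional is invariant and vanishes on $\mathcal P_5$. On a double bracket of fields in $\mathcal P_3$, it depends only on their cubic parts.

For $j\in\{1,2,3\}$ and $Y\in\mathcal H_j$, consider

$$X=\nabla(\tau^{4-j}Y)=(4-j)\tau^{3-j}Y\,\partial_\tau+\tau^{4-j}\nabla_zY .$$

Under scaling of $z$, the two summands have weights $j$ and $j-2$. The $\tau$-component of $[X,[X,\tau^3\partial_\tau]]$ is therefore

$$2j(4-j)^2\,\tau^{7-2j}\,Y^2+\text{terms of degree less than }2j\text{ in }z .$$

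We fix $R$ so large that

$$\varphi_0\big([X,[X,\tau^3\partial_\tau]]\big)\ge c_0|Y|^2\qquad\text{for }j=1,2,3. \tag{16}$$

**The cubic parts.** The cubic part of $X_{\theta_\omega}$ is $(1+\kappa)\sigma_3\nabla Q_\omega$, where $Q_\omega=(\tau+\eta\,\omega\cdot z)^4/4$.

Let $Y\in\mathcal H_j$. By the Funk–Hecke formula, $\int Y(\omega)(\omega\cdot z)^l\,\mathrm d\omega$ vanishes if $l<j$ or if $l-j$ is odd. For $l=j$ it is a positive multiple of $Y(z)$. Hence

$$\int Y(\omega)Q_\omega\,\mathrm d\omega=\eta^j\big(\beta_j\tau^{4-j}Y(z)+O(\eta^2)|Y|\big),\qquad\beta_j>0,$$

with no remainder for $j=4$. In particular, $\Lambda_*$ is injective. The mean $\bar Q=\int Q_\omega\,\mathrm d\omega$ satisfies

$$\nabla\bar Q=\tau^3\partial_\tau+O(\eta^2),\qquad \partial_\tau\bar Q=\tau^3+3\eta^2\tau|z|^2/D .$$

Let $A_j$ be the component of $A$ in $\mathcal H_j$, and let $\xi_j$ be the cubic part of $\Lambda_*A_j$. Then $\xi_j(0)=0$ and $|\xi_j'|\le C_0\eta^j$. Put

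$$W=|\xi_1|^2+|\xi_2|^2+|\xi_3|^2+\eta^2|\xi_4|^2 .$$

**The terms containing $X_*$.** By Schur's lemma, different harmonics do not interact in these terms. Their sum is

$$m\sum_jj(j+D-2)\,\varphi([\xi_j,[\xi_j,X_*]]).$$

For $j\le3$ and small $\eta$, the summand is at least $c_0|\xi_j|^2$ by (16).

For $j=4$, we have $\xi_4=\nabla_zY$ with $Y\in\mathcal H_4$. Acting as a derivation, this field maps $|z|^2$ to $8Y$, and $Y$ to $|\nabla_zY|^2$. It has no $\tau$-component. The $\tau$-component of $[\xi_4,[\xi_4,\nabla\bar Q]]$ is therefore

$$\xi_4\big(\xi_4(\partial_\tau\bar Q)\big)=24\eta^2\tau|\nabla_zY|^2/D .$$

So this summand is at least $c_0\eta^2|\xi_4|^2$. Altogether, the terms containing $X_*$ contribute at least $c_0\int W$.

**The remaining terms.** These are bounded multiples of

$$E_{ijk}=\int_0^1\varphi([\xi_i,[\xi_j',\xi_k]])\,\mathrm ds,\qquad 1\le i,j,k\le4 .$$

We claim that $|E_{ijk}|\le C_0\eta\int W+C_0|A(1)|^2$. An integration by parts moves the derivative from $\xi_j$ to the other two factors. Its boundary term is at most $C_0|A(1)|^2$, because $A(1)$ is bounded. Note also that $|\xi_l||\xi_4|\le W/\eta$ for $l\le3$. We distinguish three cases.

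1. *Both $i,k\le3$.* The integrand is at most $C_0\eta W$.
2. *One of $i,k$ equals $4$, and the other equals $l\le3$.*
   - If $j\ge2$, the integrand is at most $C_0\eta^2|\xi_l||\xi_4|\le C_0\eta W$.
   - If $j=1$ and $l\ge2$, we integrate by parts. The new integrand is at most $C_0(\eta^2|\xi_1||\xi_4|+\eta^4|\xi_1||\xi_l|)\le C_0\eta W$.
   - If $j=l=1$, the integrand vanishes by invariance, since $\mathcal H_4$ does not occur in $\mathcal H_1\otimes\mathcal H_1=\mathcal H_0\oplus\mathcal H_2\oplus\bigwedge^2\mathbb R^D$.
3. *Both $i=k=4$.* If $j=4$, the integrand is at most $C_0\eta^4|\xi_4|^2\le C_0\eta^2W$. If $j\le3$, we integrate by parts and obtain an integrand of at most $C_0\eta^4|\xi_j||\xi_4|\le C_0\eta^3W$.

This proves the claim. For a sufficiently small $\eta$, the integral in the lemma is thus at least $\frac{c_0}2\int W-C_0|A(1)|^2$. With this $\eta$ fixed, $W$ is a positive definite quadratic form in $A$, and the lemma follows. ∎

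## Appendix B: Proofs of the comparison lemmas

**Proof of Lemma 3.7.** We drop the index $i$, and write $\delta h=h-\bar h$ and $\delta p=p-\bar p$. Both states are $x+O(T)$ and both adjoint states are $\pi+O(T)$. All their derivatives are $O(T)$. We have

$$\delta h(s)=T\int_0^s\zeta'(h)+T\int_0^s\big(\bar c(h)-\bar c(\bar h)\big).$$

Integrating the first term by parts gives

$$\delta h(s)=T\zeta(s)(x)+O(T^2\mu(s))+O(T)\|\delta h\|_{L^1}.$$

Integration over $s$ shows that $\|\delta h\|_{L^1}=O(TN)$ for small $T$. This proves the first formula.

The same argument, run backwards from $\delta p(1)=\Gamma\,\delta h(1)=O(Te+T^2N)$, gives

$$\delta p(s)=-T\,\mathrm D\zeta(s)(x)^\top\pi+O\big(Te+T^2\mu(s)\big)+O(T)\|\delta p\|_{L^1}.$$

Thus $\|\delta p\|_{L^1}=O(T(e+N))$, and the last term is absorbed by the preceding one. Finally,

$$p\cdot X(h)-\bar p\cdot X(\bar h)=\delta p\cdot X(x)+\pi\cdot\mathrm DX(x)\,\delta h+O(T)\big(|\delta h|+|\delta p|\big)|X| .$$

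Inserting the two expansions gives the leading term $T\pi\cdot[\zeta(s),X](x)$, with the stated error. ∎

**Proof of Lemma 3.8.** Let $\delta=T/L$. By Taylor's theorem, the flow of the field $b-\frac\delta2\mathrm Db\,b$ over time $\delta$ is

$$h\mapsto h+\delta\,b(h)+\delta^3E(\delta,b,h),$$

where $E$ is smooth in all its arguments. At the points $k/L$, the continuous states therefore satisfy the recursion of the network up to a perturbation $O(\delta^3)$.

Differentiating in $h$ and in $\alpha$ shows the same for the adjoint states and for the first two $\alpha$-derivatives of the states. All these quantities are bounded, and their recursions have Lipschitz constant $1+O(\delta)$. By the discrete Grönwall inequality, their discrete and continuous versions differ by $O(L\delta^3)=O(T^3/L^2)$. This proves the second claim. The first follows since $h_i$ and $p_i$ vary by $O(T/L)$ on $J_k$. ∎
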